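\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}

\title{A Short Proof of the Convolutional Deep Sets Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the representation theorem of
\citet{gordon2020}, which says that the continuous, translation-equivariant
functions on data sets are exactly the \emph{convolutional deep sets}. The
difficult part is the continuity of the decoder. We derive it from the
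additivity of the encoder and one inequality: the squared norm of an encoding
is at least a constant times the number of data points. This handles all data
set sizes at once, with no quotient space, inverse embedding, or pasting
argument. The same proof removes two hypotheses. The collection of data sets
need not be topologically closed, and the data sets need not have bounded size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Convolutional conditional neural processes
\citep[\textsc{ConvCNP}s;][]{gordon2020} predict in two stages. An encoder $E$
turns a data set into a function by placing a weighted copy of a kernel at each
observed input. A translation-equivariant decoder $\rho$ then turns this
function into a prediction. The design is justified by a representation theorem
in the tradition of deep sets \citep{zaheer2017}: every continuous,
permutation-invariant, translation-equivariant map $\Phi$ on a suitable
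collection of data sets equals $\rho\circ E$ for a continuous $\rho$.

Most of the original proof is spent on the continuity of $\rho$. In five
propositions and four lemmas, it (i) metrizes the space of data sets of each
size modulo permutations, (ii) shows that $E$ embeds each collection of a fixed
size homeomorphically, (iii) shows that the images are closed and pairwise
disjoint, and (iv) pastes the resulting decoders together. This route assumes
that the collection is topologically closed and has a maximum data set size.
Closedness rules out the most natural example, the data sets with distinct
inputs, so \citet[Remark~1]{gordon2020} impose a minimum spacing between inputs.

We instead work directly with a sequence of data sets whose encodings converge.
This paper makes three contributions.
\begin{enumerate}[label=(\roman*)]
\item We show in a few lines that any such sequence has a convergent
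subsequence.
\item We combine this with a short uniqueness lemma to prove the full theorem,
for every kernel and every multiplicity that the original statement allows.
\item We obtain the theorem without closedness and without a bound on the size,
at no additional cost.
\end{enumerate}

\section{Background and Problem Statement}
\label{sec:background}

Our setting is that of \citet[Appendix~A]{gordon2020}, which we now recall.

\textbf{Notation.}
Inputs lie in $\cX=\R^d$ and outputs in a compact set $\cY\subseteq\R$. A
\emph{data set} of size $|Z|=m$ is a tuple
$Z=((x_1,y_1),\dots,(x_m,y_m))$ in $\cZ_m=(\cX\times\cY)^m$. We give
$\cZ=\bigcup_{m\ge1}\cZ_m$ the disjoint-union topology, so $Z_n\to Z$ means that
$|Z_n|=|Z|$ eventually and that the entries converge. A function on
$\cZ'\subseteq\cZ$ is then continuous exactly when its restriction to each
$\cZ'\cap\cZ_m$ is, which is the notion used by Gordon et al. The space
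$C_b(\cX,\cY)$ of bounded continuous functions carries the supremum distance.

\textbf{Symmetries.}
For $\tau\in\cX$, let $T_\tau Z$ be the data set $Z$ with $\tau$ added to every
input, and let $T_\tau f=f(\,\cdot-\tau)$ for a function $f$ on $\cX$.

\begin{property}[Permutation invariance]
\label{prop:perm}
A map $\Phi$ on a collection of data sets closed under permutations is
\emph{permutation invariant} if $\Phi(W)=\Phi(Z)$ whenever $W$ is a reordering
of the pairs in $Z$.
\end{property}

\begin{property}[Translation equivariance]
\label{prop:te}
A map $F$ on a collection of data sets or functions closed under translations
is \emph{translation equivariant} if $F\circ T_\tau=T_\tau\circ F$ for every
$\tau\in\cX$.
\end{property}

\textbf{Kernels.}
Let $\psi\colon\cX\to\R$ be continuous and such that $\psi(x-x')$ is a
symmetric positive-definite kernel. Its reproducing kernel Hilbert space $\cH$
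\citep{aronszajn1950} is a Hilbert space of real functions on $\cX$ that
contains every $\psi(\,\cdot-x)$ and satisfies
$\langle f,\psi(\,\cdot-x)\rangle=f(x)$ for all $f\in\cH$. In particular,
convergence in $\cH$ implies pointwise convergence.

\begin{definition}[Admissible kernel]
\label{def:kernel}
We call $\psi$ \emph{admissible} if
\begin{enumerate}[label=(\alph*),nosep]
\item $\cH$ is \emph{interpolating}: any real values prescribed at finitely
many distinct points are attained by some $f\in\cH$;\footnote{Gordon et al.\
prescribe values in $\cY$. If $\cY$ has at least two points, linear
combinations of such interpolants attain all real values. Otherwise
$C_b(\cX,\cY)$ has at most one element and the theorem is trivial.}
\item $\psi(0)=\sigma^2>0$;
\item $\psi\ge0$; and
\item $\psi(x)\to0$ as $\|x\|\to\infty$.
\end{enumerate}
\end{definition}

These are the original assumptions on the kernel. They hold for the Gaussian
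$\psi(x)=\exp(-\|x\|^2/2)$, which is interpolating because its Gram matrices at
distinct points are invertible \citep[Chapter~6]{wendland2005}.

\section{Convolutional Deep Sets}
\label{sec:theorem}

The number of channels in the encoder depends on how often an input may repeat.

\begin{definition}[Multiplicity]
A data set has \emph{multiplicity at most $K$} if no input appears in it more
than $K$ times. A collection has multiplicity at most $K$ if all its members do.
\end{definition}

Fix $K\ge1$ and let $\phi(y)=(1,y,\dots,y^K)$. We define the encoder on
\emph{all} data sets, whatever their multiplicity:
\begin{equation}
\label{eq:encoder}
E\colon\cZ\to\cH^{K+1},\qquad
E(Z)=\sum_{i=1}^{|Z|}\phi(y_i)\,\psi(\,\cdot-x_i).
\end{equation}
Its channels are written $E_0,\dots,E_K$, and $E_0$ is called the \emph{density
channel}. The norm on $\cH^{K+1}$ is given by
$\|f\|^2=\sum_{k=0}^K\|f_k\|_{\cH}^2$.

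\begin{theorem}
\label{thm:main}
Let $\psi$ be admissible, and let $\cZ'\subseteq\cZ$ have multiplicity at most
$K$ and be closed under permutations and translations. A map
$\Phi\colon\cZ'\to C_b(\cX,\cY)$ is continuous and has
Properties~\ref{prop:perm} and~\ref{prop:te} if and only if
\[
\Phi(Z)=\rho(E(Z))\quad\text{for all }Z\in\cZ',
\]
for some continuous, translation-equivariant
$\rho\colon E(\cZ')\to C_b(\cX,\cY)$.
\end{theorem}

Theorem~1 of \citet{gordon2020}, in the precise form of their Appendix~A.3, is
the special case in which $\cZ'$ is also topologically closed and its members
have size at most $M$. The set $E(\cZ')$ is then their $\cH_{\le M}$, with the
same topology. Their main text asks only for some suitable $\phi$ and $\psi$,
and for that one can take $\psi$ Gaussian.

Appendix~\ref{app:proofs} contains the complete proof. It rests on three
observations. (i)~The density channel gives $\|E(Z)\|^2\ge\sigma^2|Z|$, so data
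sets whose encodings converge have bounded size. (ii)~Because $E$ is additive,
the same inequality can be applied to just those points that escape to
infinity. Their encoding tends to zero, so there are no such points.
(iii)~The encoding of a data set of multiplicity at most $K$ determines it, up
to order, among \emph{all} data sets. The limit produced by (i) and (ii)
therefore lies in $\cZ'$ even when $\cZ'$ is not closed.

\section{Related Work and Discussion}
\label{sec:related}

\textbf{The original proof.}
The theorem and the encoder are due to \citet{gordon2020}, whose proof is the
closest to ours and the simplest complete one that we know of. We keep two of
their ideas: an interpolating function can isolate a single input, and the
density channel is what stops inputs from escaping. They establish the second
by uniform estimates on the tails of the limit function, one size at a time.
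Recovering outputs from their power sums is classical (Newton's identities) and
was brought to this subject by \citet{zaheer2017}. Lemma~\ref{lem:unique} is
thus the earlier injectivity argument, with the added observation that only one
of the two data sets needs any restriction. The simplification lies in the
topological part, as Table~\ref{tab:compare} shows.

\begin{table}[ht]
\centering
\small
\caption{The steps in Appendix~A of \citet{gordon2020} and their counterparts
here.}
\label{tab:compare}
\begin{tabular}{@{}ll@{}}
\toprule
Original proof & This proof\\
\midrule
Metric on the quotient space (five propositions) & not needed\\
Injectivity for each size & Lemma~\ref{lem:unique}, for all sizes at once\\
Boundedness of inputs by uniform tail estimates &
Lemma~\ref{lem:compact}, by additivity and \eqref{eq:size}\\
Closed image and continuous inverse for each size & not needed\\
Disjointness of the images & no separate step\\
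Pasting the decoders & not needed\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Later representation theorems.}
The result has been extended to other groups by \citet{kawano2021}, and to
covariance functions by \citet[Theorem~E.1]{bruinsma2021} and
\citet[Theorem~4.9]{bruinsma2022}. These statements retain both closedness and
the size bound. \citet[Theorem~2]{holderrieth2021} adapt the original proof to
steerable models; they state the factorization without continuity and add
continuity under further constraints. \citet[Proposition~20]{young2026} proves
injectivity for distinct inputs and filters with non-vanishing Fourier
transform, which does not by itself give a continuous decoder.

\textbf{Compactness arguments.}
Splitting a sequence into a convergent part and a part that escapes to infinity
is a standard device, familiar from concentration-compactness
\citep{lions1984}. In topological terms, Lemma~\ref{lem:compact} says that $E$
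is proper. Our last step is a sequential form of the known fact that a
continuous proper map into a metric space is closed \citep{palais1970}, and
hence a quotient map onto its image. Related results on when kernel embeddings
metrize weak convergence \citep{simongabriel2023} require integral strict
positive definiteness, which Theorem~\ref{thm:main} does not assume. Our proof
invokes none of these results.

\textbf{Scope.}
With $K=1$, Theorem~\ref{thm:main} provides a single continuous decoder for all
finite data sets with distinct inputs, however numerous or closely spaced. Like
the original proof, ours gives no modulus of continuity for the decoder.
Appendix~\ref{app:remarks} shows that the assumption $\psi\ge0$ can be dropped
when the size is bounded, whereas the decay of $\psi$ cannot.

\begin{thebibliography}{99}

\bibitem[Aronszajn(1950)]{aronszajn1950}
N.~Aronszajn. Theory of reproducing kernels.
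\emph{Transactions of the American Mathematical Society}, 68:337--404, 1950.

\bibitem[Bruinsma(2022)]{bruinsma2022}
W.~P. Bruinsma. \emph{Convolutional Conditional Neural Processes}.
PhD thesis, University of Cambridge, 2022. arXiv:2408.09583.

\bibitem[Bruinsma et~al.(2021)]{bruinsma2021}
W.~P. Bruinsma, J.~Requeima, A.~Y.~K. Foong, J.~Gordon, and R.~E. Turner.
The Gaussian neural process. arXiv:2101.03606, 2021.

\bibitem[Gordon et~al.(2020)]{gordon2020}
J.~Gordon, W.~P. Bruinsma, A.~Y.~K. Foong, J.~Requeima, Y.~Dubois, and
R.~E. Turner. Convolutional conditional neural processes. In
\emph{International Conference on Learning Representations}, 2020.
arXiv:1910.13556.

\bibitem[Holderrieth et~al.(2021)]{holderrieth2021}
P.~Holderrieth, M.~Hutchinson, and Y.~W. Teh. Equivariant learning of
stochastic fields: Gaussian processes and steerable conditional neural
processes. In \emph{International Conference on Machine Learning}, 2021.
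arXiv:2011.12916.

\bibitem[Kawano et~al.(2021)]{kawano2021}
M.~Kawano, W.~Kumagai, A.~Sannai, Y.~Iwasawa, and Y.~Matsuo. Group equivariant
conditional neural processes. In \emph{International Conference on Learning
Representations}, 2021. arXiv:2102.08759.

\bibitem[Lions(1984)]{lions1984}
P.-L. Lions. The concentration-compactness principle in the calculus of
variations. The locally compact case, part~1. \emph{Annales de l'Institut Henri
Poincar\'e, Analyse non lin\'eaire}, 1:109--145, 1984.

\bibitem[Palais(1970)]{palais1970}
R.~S. Palais. When proper maps are closed.
\emph{Proceedings of the American Mathematical Society}, 24:835--836, 1970.

\bibitem[Simon-Gabriel et~al.(2023)]{simongabriel2023}
C.-J. Simon-Gabriel, A.~Barp, B.~Sch\"olkopf, and L.~Mackey. Metrizing weak
convergence with maximum mean discrepancies. \emph{Journal of Machine Learning
Research}, 24, 2023. arXiv:2006.09268.

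\bibitem[Wendland(2005)]{wendland2005}
H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press,
2005.

\bibitem[Young(2026)]{young2026}
R.~Young. Characterizing the representational capacity of neural processes.
arXiv:2605.24210, 2026.

\bibitem[Zaheer et~al.(2017)]{zaheer2017}
M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and
A.~Smola. Deep sets. In \emph{Advances in Neural Information Processing
Systems}, 2017. arXiv:1703.06114.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

We prove two lemmas about the encoder (Appendix~\ref{app:lemmas}) and deduce
Theorem~\ref{thm:main} from them (Appendix~\ref{app:main}). The remarks in
Appendix~\ref{app:remarks} are not used in the proof.

By \eqref{eq:encoder}, $E$ is permutation invariant and translation
equivariant. It is continuous, because $\phi$ and $\psi$ are continuous and
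$\|\psi(\,\cdot-x)-\psi(\,\cdot-x')\|_{\cH}^2=2\psi(0)-2\psi(x-x')$. Since
$\psi\ge0$, discarding the terms with $i\ne j$ gives
\begin{equation}
\label{eq:size}
\|E(Z)\|^2\;\ge\;\|E_0(Z)\|_{\cH}^2\;=\;\sum_{i,j}\psi(x_i-x_j)
\;\ge\;\sigma^2|Z|.
\end{equation}
We give the empty tuple size $0$ and encoding $0$.

\subsection{Two Properties of the Encoder}
\label{app:lemmas}

The first lemma takes us from convergence of encodings to convergence of data
sets.

\begin{lemma}
\label{lem:compact}
If $Z_n\in\cZ$ and $E(Z_n)$ converges in $\cH^{K+1}$, then $(Z_n)$ has a
subsequence that converges in $\cZ$.
\end{lemma}

\begin{proof}
By \eqref{eq:size} the sizes $|Z_n|$ are bounded, so along a subsequence they
equal some $m$. Since $\cY$ is compact, Bolzano--Weierstrass gives a further
subsequence along which, for each $i\le m$, the $i$th pair of $Z_n$ either
converges in $\cX\times\cY$ or has an input whose norm tends to infinity. Let
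$A_n$ consist of the pairs of the first kind and $B_n$ of those of the second.

By continuity of $E$, the sequence $E(A_n)$ converges in norm. Hence so does
\[
E(B_n)=E(Z_n)-E(A_n).
\]
Since $\psi$ vanishes at infinity and $\phi$ is bounded on $\cY$, we also have
$E(B_n)\to0$ pointwise. The norm limit is therefore $0$, and \eqref{eq:size}
forces $B_n$ to be empty. So every pair of $Z_n$ converges.
\end{proof}

The second lemma will identify the limit. It assumes nothing about the size or
multiplicity of $W$.

\begin{lemma}
\label{lem:unique}
Let $Z,W\in\cZ$, where $Z$ has multiplicity at most $K$. If $E(W)=E(Z)$, then
$W$ is a permutation of $Z$.
\end{lemma}

\begin{proof}
Fix $x\in\cX$. Choose $f\in\cH$ equal to $1$ at $x$ and to $0$ at every other
input of $Z$ or $W$. Then
\[
\langle E_k(Z),f\rangle=\sum_{i\,:\,x_i=x}y_i^k\qquad(k=0,\dots,K),
\]
and likewise for $W$. So the two lists of outputs that $Z$ and $W$ place at $x$
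have the same power sums of orders $0,\dots,K$. Order $0$ shows that they have
the same length $r$, and $r\le K$ by the assumption on $Z$.

For any list $a_1,\dots,a_r$ with power sums $p_k=\sum_j a_j^k$, the series for
$\log(1-a_j/s)$ gives
\[
\prod_{j=1}^r(s-a_j)=s^r\exp\Bigl(-\sum_{k\ge1}\frac{p_k}{k\,s^k}\Bigr)
\qquad\text{for large }s.
\]
When the right side is expanded in descending powers of $s$, the coefficients
of $s^r,\dots,s^0$ involve only $p_1,\dots,p_r$. The two lists are thus the
roots, with multiplicity, of the same polynomial, so they agree up to order.
As $x$ was arbitrary, $W$ is a permutation of $Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Since $T_\tau E(Z)=E(T_\tau Z)$, the set $E(\cZ')$ is closed under
translations, so Property~\ref{prop:te} makes sense for $\rho$.

\begin{proof}[Proof of sufficiency]
Both $E$ and $\rho$ are continuous and translation equivariant, and $E$ is
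permutation invariant. Hence $\rho\circ E$ has all three properties.
\end{proof}

\begin{proof}[Proof of necessity]
Set $\rho(E(Z))=\Phi(Z)$ for $Z\in\cZ'$. This is well defined by
Lemma~\ref{lem:unique} and the permutation invariance of $\Phi$. It is
translation equivariant because
\[
\rho(T_\tau E(Z))=\rho(E(T_\tau Z))=\Phi(T_\tau Z)=T_\tau\Phi(Z)
=T_\tau\rho(E(Z)).
\]
Suppose that $\rho$ is discontinuous at $E(Z)$, where $Z\in\cZ'$. Then there
are a neighbourhood $U$ of $\Phi(Z)$ and data sets $Z_n\in\cZ'$ with
$E(Z_n)\to E(Z)$ and $\Phi(Z_n)\notin U$ for all $n$. By
Lemma~\ref{lem:compact}, we may assume that $Z_n\to W$ for some $W\in\cZ$.
Continuity of $E$ gives $E(W)=E(Z)$, so $W$ is a permutation of $Z$ by
Lemma~\ref{lem:unique}. In particular $W\in\cZ'$, and therefore
$\Phi(Z_n)\to\Phi(W)=\Phi(Z)$. This contradicts $\Phi(Z_n)\notin U$.
\end{proof}

\subsection{Further Remarks}
\label{app:remarks}

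\begin{remark}[The original intermediate results]
The argument for the continuity of $\rho$ allows $\Phi$ to take values in any
topological space. Applied to the map that sends a data set to its permutation
class, it shows that $E$ induces a homeomorphism from $\cZ'$ modulo
permutations onto $E(\cZ')$. If $\cZ'$ is topologically closed, then so is
$E(\cZ')$: whenever $Z_n\in\cZ'$ and $E(Z_n)\to g$, Lemma~\ref{lem:compact}
gives a subsequential limit $W\in\cZ'$, and $g=E(W)$. Closedness of the image
is what \citet[Remark~3]{gordon2020} rely on to extend $\rho$ beyond $E(\cZ')$.
\end{remark}

\begin{remark}[Non-negativity is unnecessary for bounded size]
If the members of $\cZ'$ have bounded size, Theorem~\ref{thm:main} holds
without Definition~\ref{def:kernel}(c). That assumption entered only through
the two uses of \eqref{eq:size} in Lemma~\ref{lem:compact}, and the size bound
replaces the first.

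For the second, suppose that $B_n$ is non-empty and $\|E(B_n)\|\to0$. Translate
each $B_n$ so that its first input is $0$. This does not change
$\|E(B_n)\|^2=\sum_{i,j}\phi(y_i)^\top\phi(y_j)\,\psi(x_i-x_j)$. Along a
subsequence, split the translated $B_n$ as before into an escaping part and a
part converging to some $A$. Taking pointwise limits gives $E(A)=0$. But $0$ is
an input of $A$, so $\langle E_0(A),f\rangle\ge1$ for any $f\in\cH$ equal to
$1$ at $0$ and to $0$ at the other inputs of $A$. This is a contradiction.
\end{remark}

\begin{remark}[Decay cannot be omitted]
Take $d=1$, $\cY=[0,1]$, $\cZ'=\cZ_1$, and
\[
\psi(x)=\sum_{j\ge1}2^{-j}\exp\bigl(\cos(2\pi x/2^j)\bigr).
\]
The $j$th term is a multiple of the planar Gaussian kernel restricted to a
circle, so it is strictly positive definite on points that are distinct modulo
$2^j$. Finitely many distinct reals are distinct modulo $2^j$ for large $j$, so
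$\psi$ satisfies Definition~\ref{def:kernel}(a)--(c). Since
$\psi(2^n)\to\psi(0)$, we have $E((2^n,0))\to E((0,0))$. The map
$\Phi((x,y))=\exp(-(\,\cdot-x)^2)$ is continuous and has
Properties~\ref{prop:perm} and~\ref{prop:te}, yet
$\Phi((2^n,0))\not\to\Phi((0,0))$. So no continuous $\rho$ satisfies
$\Phi=\rho\circ E$.
\end{remark}

\end{document}
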